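# On the Existence and Symmetry of the Strongest Column

Claude

*Autonomous unpublished manuscript*

**Abstract** – We give a short proof of the theorem of Cox and Overton on the clamped–clamped column of greatest buckling load. The column has unit length and volume, its stiffness is $\sigma^p$ for any $p>0$, and its design $\sigma$ lies between fixed bounds $0<\alpha<1<\beta<\infty$. We prove that an optimal design exists, that every optimal design satisfies the bimodal necessary conditions, and that every optimal design is even about the midpoint. Existence follows from the Cauchy–Schwarz inequality and the convexity of $t^{-p}$. The necessary conditions follow from separating two convex sets in dimension at most four. These conditions say that the bending moments move as a particle in a central force field, and conservation of energy then gives the symmetry. The argument uses no rearrangement, oscillation theory or nonsmooth calculus.

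## 1. Introduction

Lagrange asked how a given volume of material should be distributed along a column so that it best resists buckling. Take the column to have unit length and volume. Let $\sigma$ be its cross-sectional area and $\sigma^p$ its bending stiffness; for a solid of revolution, $p=2$. When both ends are clamped the buckling load is

$$\lambda_1(\sigma)=\inf\Big\{\int_0^1\sigma^p|u''|^2\,dx:\ u\in V,\ \|u'\|=1\Big\},\qquad V=H_0^2(0,1),\tag{1.1}$$

where $\|\cdot\|$ is the $L^2$ norm.

Tadjbakhsh and Keller [16] sought the best $\sigma$ on the assumption that its least eigenvalue is simple. Olhoff and Rasmussen [12] found that two buckling modes must be allowed. For $p=2$, Bratus and Seiranian [2] and Masur [10] put the resulting optimality condition in the form

$$\sigma^{p-1}\big(\delta_1|u''|^2+\delta_2|v''|^2+\delta_3u''v''\big)=1,\qquad \delta_1\delta_2\ge\delta_3^2/4,\tag{1.2}$$

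with $u$ and $v$ first eigenfunctions.

Cox and Overton [4] studied the problem for all $p>0$ under the bounds $\alpha\le\sigma\le\beta$. Their main results are the existence of an even optimal design [4, Theorem 3.1] and a derivation of (1.2), together with the inequalities that replace it where a bound is active [4, (4.5–8)]. (Our numbering and comments refer to the 1990 report.) For existence they use a positive eigenfunction, obtained by inverse iteration and oscillation theory, and a symmetrization of the design. For the necessary conditions they use Auchmuty's dual principle, a minimax theorem, and Clarke's generalized gradient and multiplier rule.

Later work has concentrated on the problem without pointwise bounds. Egorov [6], [7], [8] obtained existence and uniqueness results for it by studying the critical points of a nonlinear functional. Delfour and Huot-Chantal [5] revisited it with emphasis on $p\le1$. Vinokurov [17] has recently computed the generalized gradient of eigenvalues of general self-adjoint operators.

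We prove the results of [4] just described, for all $p>0$ and $0<\alpha<1<\beta<\infty$, by changing the order of the argument. Existence (§3) is proved without reference to symmetry or to the sign of an eigenfunction. The necessary conditions come next (§4), and symmetry is deduced from them (§5). This shows that *every* optimal design is even. It also supplies a proof of symmetry for $p>1$, where the rearrangement argument of [4] has a gap (Remark 5.2). The other standard boundary conditions are treated in §6.

Most of the ingredients are known. The role of the reciprocal stiffness in weak limits goes back to Senatorov [15]. The observation that a bending moment differs from a multiple of the displacement by an affine function is taken from [4]. Separation of convex sets is the standard route to sums of squares of eigenfunctions, as in Nadirashvili [11] and El Soufi and Ilias [9], and the matrix it produces is the dual matrix of Overton [13]. First integrals of the optimality equations are an old tool in column design. They lie behind the explicit solutions without bounds in [6], [10], [14], which are the closest antecedents of §5; see also [1]. We have not seen them used to prove the symmetry of all maximizers under pointwise bounds.

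## 2. The Optimal Design Problem

Fix $p>0$ and $0<\alpha<1<\beta<\infty$, and set

$$C=\{\sigma\in L^\infty(0,1):\alpha\le\sigma\le\beta\},\qquad ad=\Big\{\sigma\in C:\int_0^1\sigma\,dx=1\Big\}.$$

If $\alpha\ge1$ or $\beta\le1$ there is at most one admissible design, and nothing to optimize. Our problem is

$$\hat\lambda=\sup_{\sigma\in ad}\lambda_1(\sigma).\tag{2.1}$$

Let $\sigma\in L^\infty$ have a positive lower bound. Then $(\int_0^1\sigma^p|u''|^2dx)^{1/2}$ is a Hilbert norm on $V$, equivalent to the $H^2$ norm. In particular $0<\hat\lambda<\infty$. We write $\mathcal E(\sigma)$ for the space of $u\in V$ satisfying

$$\int_0^1\sigma^pu''\phi''\,dx=\lambda_1(\sigma)\int_0^1u'\phi'\,dx\qquad\forall\,\phi\in V.\tag{2.2}$$

We call $u$ *normalized* if $\|u'\|=1$. Two standard facts will be needed.

**Lemma 2.1.** *Every minimizing sequence for (1.1) has a subsequence that converges in $H^2$ to a normalized element of $\mathcal E(\sigma)$.*

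Proof: A subsequence converges weakly in $V$, hence strongly in $H^1$, to a normalized $u$. By weak lower semicontinuity of the norm, $u$ is a minimizer, and so satisfies (2.2). The norms converge to that of $u$, so the convergence is strong. ∎

For $u\in\mathcal E(\sigma)$ let $w=\sigma^pu''$ be the bending moment. Taking $\phi\in C_c^\infty(0,1)$ in (2.2) gives $(w+\lambda_1(\sigma)u)''=0$. Therefore $w\in H^2\subset C^1([0,1])$, and

$$w+\lambda_1(\sigma)u\ \text{ is affine},\qquad w''+\lambda_1(\sigma)\sigma^{-p}w=0.\tag{2.3}$$

**Lemma 2.2.** *The dimension of $\mathcal E(\sigma)$ is one or two. If $0\ne u\in\mathcal E(\sigma)$, then $u''\neq0$ almost everywhere.*

Proof: Lemma 2.1 shows that $\mathcal E(\sigma)\neq\{0\}$. If $w$ and $w'$ vanish at the same point, uniqueness for the linear equation in (2.3) gives $w\equiv0$, and hence $u\equiv0$. So $u\mapsto(w(0),w'(0))$ is injective. For $u\ne0$ the zeros of $w$ are simple, and therefore finite in number. ∎

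## 3. Existence

Let $\{\sigma_n\}$ be a maximizing sequence for (2.1). The set $ad$ is closed, bounded and convex in $L^2$, so we may assume that $\sigma_n$ converges weakly in $L^2$ to some $\hat\sigma\in ad$. We show that $\hat\sigma$ is optimal.

Fix a normalized $u\in\mathcal E(\hat\sigma)$. By the Riesz representation theorem there is a $v_n\in V$ whose moment $z_n=\sigma_n^pv_n''$ satisfies

$$\int_0^1z_n\phi''\,dx=\int_0^1u'\phi'\,dx\qquad\forall\,\phi\in V.\tag{3.1}$$

Put $c_n=\int_0^1\sigma_n^{-p}z_n^2\,dx=\int_0^1\sigma_n^p|v_n''|^2\,dx$. Choosing $\phi=v_n$ and using (1.1), we get

$$c_n=\int_0^1u'v_n'\,dx\le\|v_n'\|\le\big(c_n/\lambda_1(\sigma_n)\big)^{1/2}.$$

Hence $c_n\le1/\lambda_1(\sigma_n)$, and $\{z_n\}$ is bounded in $L^2$. By (3.1) each $z_n+u$ is affine, so along a subsequence $z_n$ converges uniformly to a continuous function $z$. Choosing $\phi=u$ in (3.1) and passing to the limit gives $\int_0^1zu''\,dx=1$.

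The function $t^{-p}$ is convex, so

$$\sigma_n^{-p}\ge\hat\sigma^{-p}-p\,\hat\sigma^{-p-1}(\sigma_n-\hat\sigma).$$

Multiply by $z^2$ and integrate. The contribution of the last term tends to zero by weak convergence. Since $z_n\to z$ uniformly,

$$\int_0^1\hat\sigma^{-p}z^2\,dx\le\liminf\int_0^1\sigma_n^{-p}z^2\,dx=\liminf c_n\le1/\hat\lambda.$$

The Cauchy–Schwarz inequality now yields

$$1=\Big(\int_0^1zu''\,dx\Big)^2\le\int_0^1\hat\sigma^{-p}z^2\,dx\int_0^1\hat\sigma^p|u''|^2\,dx\le\lambda_1(\hat\sigma)/\hat\lambda.$$

This proves

**Theorem 3.1.** *There is a $\hat\sigma\in ad$ with $\lambda_1(\hat\sigma)\ge\lambda_1(\sigma)$ for all $\sigma\in ad$.*

## 4. Necessary Conditions

From now on $\hat\sigma$ denotes an arbitrary maximizer. We first show that no admissible variation stiffens all of its buckling modes at once.

**Lemma 4.1.** *For each $\sigma\in ad$ there is a nonzero $u\in\mathcal E(\hat\sigma)$ with*

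$$\int_0^1(\sigma-\hat\sigma)\hat\sigma^{p-1}|u''|^2\,dx\le0.$$

Proof: For $0<t<1$ let $\sigma_t=\hat\sigma+t(\sigma-\hat\sigma)\in ad$, and choose a normalized $u_t\in\mathcal E(\sigma_t)$. Optimality and (1.1) give

$$\int_0^1\sigma_t^p|u_t''|^2\,dx=\lambda_1(\sigma_t)\le\hat\lambda\le\int_0^1\hat\sigma^p|u_t''|^2\,dx.\tag{4.1}$$

As $t\downarrow0$ we have $\hat\sigma^p\le(1+O(t))\sigma_t^p$, so the right side of (4.1) tends to $\hat\lambda$. By Lemma 2.1, along some sequence $t\downarrow0$ the $u_t$ converge in $H^2$ to a normalized $u\in\mathcal E(\hat\sigma)$. By (4.1),

$$\int_0^1\frac{\sigma_t^p-\hat\sigma^p}{t}\,|u_t''|^2\,dx\le0.$$

The quotient converges uniformly to $p(\sigma-\hat\sigma)\hat\sigma^{p-1}$, and the claim follows. ∎

**Theorem 4.2.** *For every maximizer $\hat\sigma$ there are $u_1,u_2\in\mathcal E(\hat\sigma)$, not both zero, with $\int_0^1u_1'u_2'\,dx=0$, such that the function*

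$$g=\hat\sigma^{p-1}\big(|u_1''|^2+|u_2''|^2\big)$$

*satisfies, for almost every $x$,*

$$\begin{aligned}\hat\sigma(x)=\alpha&\ \Rightarrow\ g(x)\le1,\\ \alpha<\hat\sigma(x)<\beta&\ \Rightarrow\ g(x)=1,\\ \hat\sigma(x)=\beta&\ \Rightarrow\ g(x)\ge1.\end{aligned}\tag{4.2}$$

Proof: Let $\{e_i\}_{i=1}^m$, $m\le2$, be a basis of $\mathcal E(\hat\sigma)$ that is orthonormal for $\int_0^1u'v'\,dx$. For $\sigma\in C$ define a symmetric matrix by

$$M(\sigma)_{ij}=\int_0^1(\sigma-\hat\sigma)\hat\sigma^{p-1}e_i''e_j''\,dx.$$

By Lemma 4.1 the two convex sets

$$\Big\{\Big(M(\sigma),\int_0^1(\sigma-\hat\sigma)\,dx\Big):\sigma\in C\Big\}\quad\text{and}\quad\{(N,0):N\text{ symmetric positive definite}\}$$

are disjoint. They lie in a space of finite dimension, so a hyperplane separates them. That is, there are a symmetric matrix $P$ and a real number $\kappa$, not both zero, such that

$$\operatorname{tr}PM(\sigma)-\kappa\int_0^1(\sigma-\hat\sigma)\,dx\le\operatorname{tr}PN\tag{4.3}$$

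for all $\sigma\in C$ and all positive definite $N$.

The choice $\sigma=\hat\sigma$ shows that $P$ is positive semidefinite. After an orthogonal change of basis we may take $P$ to be diagonal. Set $u_i=\sqrt{P_{ii}}\,e_i$, with $u_2=0$ if $m=1$, and define $g$ as in the statement. Letting $N\to0$ in (4.3) gives

$$\int_0^1(\sigma-\hat\sigma)(g-\kappa)\,dx\le0\qquad\forall\,\sigma\in C.$$

Take $\sigma=\beta$ where $g>\kappa$ and $\sigma=\alpha$ elsewhere. The integrand is then nonnegative, so it vanishes. Thus, almost everywhere,

$$\hat\sigma=\beta\ \text{ where }g>\kappa,\qquad\hat\sigma=\alpha\ \text{ where }g<\kappa.\tag{4.4}$$

Neither of the constants $\alpha$ and $\beta$ belongs to $ad$. If $P=0$, then $g=0$ and $\kappa\ne0$, and (4.4) makes $\hat\sigma$ one of these constants. So $P\neq0$, and $g>0$ almost everywhere by Lemma 2.2. If $\kappa\le0$, then (4.4) gives $\hat\sigma\equiv\beta$. So $\kappa>0$, and we may scale $(P,\kappa)$ to make $\kappa=1$. Now (4.4) is (4.2). ∎

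Up to the scaling of the eigenfunctions, (4.2) is the system (4.5–7) of [4]. Its middle line is (1.2) with $\delta_3=0$. In any other basis of $\mathcal E(\hat\sigma)$ the sum of squares is a positive semidefinite quadratic form, which gives (1.2) in general.

**Remark 4.3.** We have not needed the generalized gradient, but the formula for it in [4, Theorem 4.3] follows from the argument of Lemma 4.1. We include the deduction for completeness. From (1.1),

$$|\log\lambda_1(\tau)-\log\lambda_1(\tilde\tau)|\le p\,\|\log\tau-\log\tilde\tau\|_\infty,$$

so $F=\lambda_1^{-1}$ is Lipschitz near $\hat\sigma$ in $L^\infty$. By definition [3], $\partial F(\hat\sigma)$ is the set of $\xi\in(L^\infty)^*$ such that, for all $\eta\in L^\infty$,

$$\langle\xi,\eta\rangle\le F^o(\hat\sigma;\eta)=\limsup_{\tau\to\hat\sigma,\ t\downarrow0}\frac{F(\tau+t\eta)-F(\tau)}t.$$

Let $\Gamma=\{-p\hat\lambda^{-2}\hat\sigma^{p-1}|u''|^2:u\in\mathcal E(\hat\sigma),\ \|u'\|=1\}$. For normalized $u\in\mathcal E(\tau)$ and $v\in\mathcal E(\tau+t\eta)$, (1.1) gives

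$$\int_0^1\big(\tau^p-(\tau+t\eta)^p\big)|u''|^2dx\le\lambda_1(\tau)-\lambda_1(\tau+t\eta)\le\int_0^1\big(\tau^p-(\tau+t\eta)^p\big)|v''|^2dx.$$

Divide by $t\lambda_1(\tau)\lambda_1(\tau+t\eta)$. The left inequality, with $\tau=\hat\sigma$, shows that $F^o(\hat\sigma;\eta)\ge\max_{\xi\in\Gamma}\langle\xi,\eta\rangle$. Along a sequence realizing the limit superior, the functions $v$ are minimizing for $\lambda_1(\hat\sigma)$. Lemma 2.1 and the right inequality then give the reverse bound. The convex hull $\operatorname{co}\Gamma$ is compact and finite dimensional, so it is determined by its support function. Hence $\partial\lambda_1^{-1}(\hat\sigma)=\operatorname{co}\Gamma$.

## 5. Symmetry

We now read the necessary conditions as an equation of motion, with $x$ as time.

**Theorem 5.1.** *Every maximizer $\hat\sigma$ has a Lipschitz representative, and $\hat\sigma(x)=\hat\sigma(1-x)$. It is $C^\infty$ on every open interval on which $\alpha<\hat\sigma<\beta$ almost everywhere.*

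Proof: With $u_1,u_2$ from Theorem 4.2, let $U=(u_1,u_2)$ and $W=\hat\sigma^pU''$. Then $g=\hat\sigma^{-p-1}|W|^2$, so (4.2) says that, almost everywhere,

$$\hat\sigma=S(|W|^2),\qquad S(s)=\min\big\{\beta,\max\{\alpha,s^{1/(p+1)}\}\big\}.\tag{5.1}$$

The function $S$ is Lipschitz on $[0,\infty)$ and $W$ is $C^1$, so $\hat\sigma$ is Lipschitz. Substituting (5.1) in (2.3), we find that $W$ is a $C^2$ solution of

$$W''=-f(|W|^2)\,W,\qquad f=\hat\lambda S^{-p}.\tag{5.2}$$

Here $f$ is positive and Lipschitz. On an interval where $\alpha<\hat\sigma<\beta$ almost everywhere, we have $\hat\sigma=|W|^{2/(p+1)}\ge\alpha$ and $W''=-\hat\lambda|W|^{-2p/(p+1)}W$. So $W$ and $\hat\sigma$ are smooth there.

Equation (5.2) describes motion in the plane under a central force. Differentiation shows that the energy

$$|W'|^2+\int_0^{|W|^2}f(s)\,ds\tag{5.3}$$

is constant. By (2.3) there are $a,b\in\mathbf R^2$ with $W(x)=a+(x-\tfrac12)b-\hat\lambda U(x)$. Both $U$ and $U'$ vanish at the ends, so

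$$W(0)=a-\tfrac12b,\qquad W(1)=a+\tfrac12b,\qquad W'(0)=W'(1)=b.$$

The speeds at the two ends are equal. Since $f>0$, the constancy of (5.3) forces $|W(0)|=|W(1)|$, that is, $a\cdot b=0$.

There is therefore an orthogonal matrix $R$ with $Ra=a$ and $Rb=-b$. The function $\widetilde W(x)=RW(1-x)$ also solves (5.2), and

$$\widetilde W(0)=a-\tfrac12b=W(0),\qquad\widetilde W'(0)=b=W'(0).$$

The right side of (5.2) is locally Lipschitz in $W$, so $\widetilde W=W$. Thus $|W(1-x)|=|W(x)|$, and $\hat\sigma$ is even about $1/2$ by (5.1). ∎

Theorems 3.1 and 5.1 together contain Theorems 3.1 and 4.4 of [4]. They also give the statement of [4, Theorem 2.4], that every admissible design is matched or surpassed by an even one.

**Remark 5.2.** For $p>1$, the proof of that last statement in [4] replaces $\sigma$ by a rearrangement $\sigma_*$. It relies on the assertion [4, (2.13)] that $\sigma_*^p$ and $|u_*''|^2$ are similarly ordered, where $u_*$ is an associated eigenfunction. This assertion can fail. The moment $\sigma_*^pu_*''$ is continuous, so at any jump of $\sigma_*$ where the moment is not zero, $|u_*''|$ jumps in the opposite direction. This happens when $\sigma$ takes just two values. The proof above makes no comparison between a design and its rearrangement.

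## 6. Other Boundary Conditions

Let each end now be free, hinged ($u=0$) or clamped ($u=u'=0$), and let $V\subset H^2$ be the corresponding space. Assume that $V$ contains no nonzero affine function. This leaves the clamped–free, hinged–hinged, clamped–hinged and clamped–clamped columns, which are the cases of [4, §5].

In §§2–4 we used only that $V$ is a closed subspace of $H^2$ containing $H_0^2$, on which $\|u''\|$ is an equivalent norm. The same is true of §5 up to and including (5.3). So Theorems 3.1 and 4.2, and the regularity in Theorem 5.1, hold in all four cases with the same proofs.

Suppose that one end, say $x=0$, is not clamped. In (2.2) take a smooth $\phi$ that vanishes near $1$ and has $\phi(0)=0$, $\phi'(0)=1$. Integration by parts and (2.3) give $w(0)=0$. Then $u\mapsto w'(0)$ is injective on $\mathcal E(\sigma)$, and the least eigenvalue is simple. Hence (4.2) holds with $u_2=0$, which is [4, (5.10–12)].

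For the hinged–hinged column, $W=(w_1,0)$ vanishes at both ends. The constancy of (5.3) gives $W'(1)=\pm W'(0)$, and uniqueness for (5.2) gives $W(x)=\mp W(1-x)$. Every optimal hinged–hinged design is therefore even as well.

## 7. Concluding Remarks

The proof rests on weak compactness, the Riesz theorem, finite dimensional separation, and uniqueness for ordinary differential equations. The exponent enters the existence proof only through the convexity of $t^{-p}$, so no distinction between $p\le1$ and $p>1$ arises.

The symmetry argument does not use maximality beyond (4.2). Every admissible clamped–clamped design that satisfies these conditions with its own first eigenfunctions is even.

The pointwise bounds are used throughout, and we make no claim for $\alpha=0$ or $\beta=\infty$. We also do not address the uniqueness of the maximizer, the sufficiency of (4.2), or the numerical algorithm of [4].
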